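\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\mm}{\mathcal{E}}
\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\av}{\mathbf{a}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Super-resolution of near-colliding point sources at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

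\begin{abstract}
We consider the recovery of a spike train
$$F(x)=\sum_{j=1}^d a_j\delta(x-x_j),\qquad x_j\in\R,\ a_j\in\CC,$$
from its Fourier transform on $[-\Omega,\Omega]$, given with error at most $\epsilon$. When $p$ nodes form a cluster of width $h\ll1/\Omega$, Batenkov, Goldman and Yomdin found the minimax rates for $\epsilon\lesssim\SRF^{1-2p}$, where $\SRF=(\Omega h)^{-1}$, and asked for the noise threshold of each individual node. We extend their theorem to all noise levels below a constant, and we determine these thresholds. In their signal class the non-cluster nodes keep the rate $\epsilon/\Omega$ throughout, while the error of the cluster nodes passes through as many as four regimes. If the cluster structure is not known in advance, the problem ceases to be local. The error of an isolated node is then of order $\epsilon^{1/(s+1)}/\Omega$, where $s$ is the number of nodes that the rest of the signal can spare. A cluster of $p\ge2$ nodes, in the presence of an arbitrarily distant cluster of $p'\ge p$ nodes and the same width, has worst-case threshold $\SRF^{1-p-p'}$. For an arbitrary node configuration, we show that a greedy procedure with $d$ steps gives the worst-case noise level for any prescribed error at any node, up to a factor depending only on $d$.
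\end{abstract}

\maketitle

\section{Introduction}

\subsection{Sparse super-resolution}
Super-resolution asks how much of the fine structure of a signal is determined by noisy low-frequency data. The standard sparse model is the spike train
\begin{equation}\label{eq:signal}
F(x)=\sum_{j=1}^d a_j\delta(x-x_j),\qquad
\FT(F)(\omega)=\sum_{j=1}^d a_je^{-2\pi i\omega x_j},
\end{equation}
with real \emph{nodes} $x_j$ and complex \emph{amplitudes} $a_j$. These parameters are to be estimated from a function that differs from $\FT(F)$ by at most $\epsilon$ on $[-\Omega,\Omega]$. If the nodes are separated by a sufficiently large multiple of the Rayleigh length $1/\Omega$, recovery is stable \cite{CF,Moitra}. Below this length the noise is amplified by a power of the inverse separation. For nodes on a grid this power was studied in \cite{Donoho,DN,LL,BDGY}.

\subsection{Clusters and the noise threshold}
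The basic result off the grid is due to Batenkov, Goldman and Yomdin \cite[Theorem 2.10]{BGY}. Let $p$ nodes form a roughly uniform cluster of width $h$, let the other nodes be well separated, and put $\SRF=(\Omega h)^{-1}$. Assume that
\begin{equation}\label{eq:old}
\epsilon\lesssim\SRF^{1-2p}.
\end{equation}
Then the minimax errors of the nodes and the amplitudes are of order $\SRF^{2p-2}\epsilon/\Omega$ and $\SRF^{2p-1}\epsilon$ inside the cluster, and of order $\epsilon/\Omega$ and $\epsilon$ outside it.

Condition \eqref{eq:old} says that the whole signal can be resolved. One tight cluster is enough to violate it, and the theorem then gives no information about any node. In \cite[Section 3.3.2]{BGY} the authors raise the problem of finding the threshold of each node separately. Their experiments suggest that the threshold of a non-cluster node is independent of $\SRF$.

\subsection{Main contributions}
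We describe what happens when \eqref{eq:old} is dropped.

\begin{enumerate}
\item \emph{Minimax rates} (Theorem \ref{thm:minimax}). For the signal class of \cite{BGY} we find the minimax rates for $\epsilon$ below a constant. The non-cluster rates remain $\epsilon/\Omega$ and $\epsilon$. For the cluster nodes, the linear regime \eqref{eq:old} is followed by a plateau at height $h$, then by the H\"older rate $\Omega^{-1}(\SRF^{q}\epsilon)^{1/(q+1)}$, and finally by the loss of the cluster. Here $q$ is the largest number of vanishing moments that the amplitude bounds allow a cluster to have.

\item \emph{Error sets of individual signals} (Theorems \ref{thm:upper} and \ref{thm:lower}). Suppose that only the number $d$ is known. Above the threshold, a part of the signal can be imitated with fewer nodes than it has, and the remaining nodes are free to move elsewhere. If the part outside a given cluster of $p\ge1$ nodes can spare $s$ nodes, then the nodes of this cluster are located with error
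$$\lesssim\frac1\Omega\big(\SRF^{2p-2}\epsilon\big)^{1/(s+1)},$$
as long as this is below $h$. The bound is attained by every signal whose amplitudes in the cluster have a common phase. It gives the threshold of each node (Corollary \ref{cor:threshold}). For an isolated node the threshold is indeed a constant. For a node in a cluster it depends on the other clusters, however distant they are.

\item \emph{Arbitrary configurations} (Theorem \ref{thm:general}). With no assumption on the nodes or on the noise, we determine the worst-case error at each node over all amplitudes bounded from below. The constants depend only on $d$.
\end{enumerate}

\subsection{Related work and discussion}
The theorem of \cite{BGY} has been developed in several directions, mostly in the range \eqref{eq:old}. Liu and Ammari \cite{LApos} proved its analogue for positive amplitudes. Katz, Diab and Batenkov \cite{KDB} obtained node-wise bounds for Prony's method with several clusters, under condition \eqref{eq:old} for the largest cluster. The resolution limits of \cite{LZ,LA} quantify the noise level at which all the nodes are resolved simultaneously. Huang and Liu \cite{HL} proved that ESPRIT has matching error $O(\SRF^{2p-2}\epsilon/\Omega)$ for $\epsilon\lesssim\SRF^{2-2p}$, where $p$ is the largest cluster size. In our terms this is the level at which the first spare node appears.

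Wen, Lu, Jiang and Chui \cite{WLJC} found the Bayes risk at all noise levels for a single cluster with random phases and known center and scale. There the error is capped by the width of the cluster, and there are no other sources. Their work and \cite{HLW} show that unequal phases can lower the exponents. Hence some condition on the phases is needed in Theorem \ref{thm:lower}.

The fact that redundant components slow down estimation is well known for finite mixtures; see Heinrich and Kahn \cite{HK} and Wu and Yang \cite{WY}. Those results concern positive measures and a global Wasserstein loss. Here the amplitudes are complex, the error is measured at each node, and the number of redundant nodes is itself a function of the noise and of the geometry.

Our tools are elementary, and several of them have been used before. Lemma \ref{lem:interp}(a) is a form of the location-amplitude inequalities of \cite{LA}, and its proof is trigonometric interpolation in the manner of \cite{LL,Li}. Decoupling of distant clusters, as in Lemma \ref{lem:local}, appears in \cite{LZdec}. Finite differences have served as extremal signals since \cite{Donoho}. The lower bound in the linear regime repeats the construction of \cite{AGY,BGY}. The greedy procedure is a weighted version of Leja's \cite{Leja}.

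All constants below depend on $d$. In the clustered results they also depend on the uniformity parameter $\tau$, which we keep fixed, whereas \cite{BGY} tracks it. Transitions between regimes are located up to constant factors. We do not address the computational cost of reconstruction.

\subsection{Organization of the paper}
Section \ref{sec:main} contains the definitions and the main results. Section \ref{sec:basic} collects three estimates for measures with few atoms. The upper bounds on the errors are proved in Section \ref{sec:upper}, and the lower bounds in Section \ref{sec:lower}.

\section{Error bounds at every noise level}\label{sec:main}

\subsection{Notation and preliminaries}
Let $\PP_d$ be the set of signals \eqref{eq:signal} with $x_1<\dots<x_d$. Zero amplitudes are allowed, so every measure on $\R$ with at most $d$ atoms is represented in $\PP_d$. For a finitely supported measure $\mu$ we write $\mu(g)=\int g\,d\mu$ and
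$$\|\mu\|=\max_{|\omega|\le\Omega}|\FT(\mu)(\omega)|.$$
The formula $[z,z']=\min\{1,\Omega|z-z'|\}$ defines a metric on $\CC$. The letters $c,C$ denote positive constants, which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\begin{definition}
The \emph{error set} of $F\in\PP_d$ is $E_\epsilon(F)=\{G\in\PP_d:\|F-G\|\le\epsilon\}$.
\end{definition}

If an algorithm returns a signal of $\PP_d$ that fits the data within $\epsilon$, its output lies in $E_{2\epsilon}(F)$. Conversely, call an algorithm \emph{exact} if it reproduces every signal of $\PP_d$ from noiseless data. Then each $G\in E_\epsilon(F)$ is its output for some admissible measurement of $F$, namely $\FT(G)$.

In \cite{BGY} the error set is measured by its coordinate projections. These lose their meaning once $G$ has a redundant node, since that node can be put anywhere and shifts the labels of the others. We use two quantities that do not refer to labels.

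\begin{definition}
The \emph{localization error} of the node $x_j$, in Rayleigh lengths, is
$$R_j(F,\epsilon)=\sup_{G\in E_\epsilon(F)}\min\{1,\Omega\dist(x_j,\supp G)\}.$$
The \emph{local size} of a measure $\mu$ at the point $x$ and the scale $\rho$ is
$$|\mu|_{x,\rho}=\sup\Big\{\Big|\int\psi\Big(\frac{t-x}{\rho}\Big)d\mu(t)\Big|:\ \psi\in C^\infty(\R),\ \supp\psi\subset[-\tfrac12,\tfrac12],\ \|\psi\|_{C^{2d}}\le1\Big\}.$$
\end{definition}

The quantity $|F-G|_{x_j,\rho}$ takes the place of the amplitude error. It compares the masses, and also the rescaled moments, that $F$ and $G$ carry near $x_j$.

\subsection{Error sets of clustered configurations}

\begin{definition}\label{def:cluster}
Let $0<\tau\le1$ and $0<\Omega h\le\frac12$. A set $J\subset\{1,\dots,d\}$ of $p\ge1$ indices is an \emph{$(h,\tau)$-cluster} if
$$\tau h\le|x_k-x_l|\le h\quad(k,l\in J,\ k\ne l),\qquad |x_k-x_l|\ge1/\Omega\quad(k\in J,\ l\notin J).$$
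We put $H=\Omega h=\SRF^{-1}$ and write $F=F^c+F^o$, where $F^c$ consists of the spikes indexed by $J$.
\end{definition}

An isolated node is a cluster with $p=1$, for which we may take $H=\frac12$. The definition puts no condition on the distances between the nodes of $F^o$.

\begin{definition}
The \emph{release levels} $0=\ell_0\le\ell_1\le\dots\le\ell_{d-p}$ of $F^o$ are
$$\ell_s=\inf\{\|F^o-G\|:\ G\text{ has at most }d-p-s\text{ atoms}\}.$$
The \emph{number of spare nodes} at the noise level $\epsilon$ is $s(\epsilon)=\max\{s:\ell_s\le\epsilon\}$.
\end{definition}

For $j\in J$ put $D_j(F,\epsilon)=\sup_{G\in E_\epsilon(F)}|F-G|_{x_j,h}$. The rates are expressed by the function
\begin{equation}\label{eq:Phi}
\Phi_s(\epsilon)=\min\Big\{1,\ \big(\epsilon H^{2-2p}\big)^{\frac1{s+1}},\ \big(\epsilon H^{1-p}\big)^{\frac1{s+p}}\Big\},
\end{equation}
which is nondecreasing in $s$ and in $\epsilon$. In this subsection the constants depend only on $d,\tau,m,M$.

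\begin{theorem}[Upper bound]\label{thm:upper}
Let $J$ be an $(h,\tau)$-cluster of $F\in\PP_d$, with $0<m\le|a_k|\le M$ for $k\in J$. Then for every $j\in J$ and every $\epsilon>0$, with $s=s(C\epsilon)$,
$$R_j(F,\epsilon)\le C\,\Phi_s(\epsilon),\qquad D_j(F,\epsilon)\le C\epsilon H^{1-2p-s}.$$
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
In the setting of Theorem \ref{thm:upper}, let $j\in J$, $\epsilon>0$ and $s=s(c\epsilon)$.
\begin{enumerate}
\item If the amplitudes of $F^c$ are real multiples of one complex number, then
$$R_j(F,\epsilon)\ge c\min\{H,\Phi_s(\epsilon)\},\qquad D_j(F,\epsilon)\ge c\min\{1,\epsilon H^{1-2p-s}\}.$$
\item Let the nodes and $F^o$ be given, and let $M/m$ exceed a constant depending on $d,\tau$. Then the amplitudes of $F^c$ can be chosen real, with moduli in $[m,M]$, so that $R_j(F,\epsilon)\ge c\,\Phi_s(\epsilon)$.
\end{enumerate}
\end{theorem}

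For $s=0$ and $\epsilon\le H^{2p-1}$ these are the rates of \cite{BGY}. Each spare node lowers the H\"older exponent of the localization error, and multiplies the local error by $\SRF$. When $F^o$ consists of clusters, its release levels can be computed.

\begin{proposition}\label{prop:levels}
Suppose that the indices outside $J$ are partitioned into $(h_i,\tau)$-clusters of sizes $p_i\ge1$, and that all the amplitudes have moduli in $[m,M]$. Put $H_i=\Omega h_i$. For $1\le s\le d-p$ let $\ell_s^*$ and $\ell_s^+$ be the $s$-th smallest entries of the lists
$$\big(H_i^{\,p_i-1+n}\big)_{i,\ 0\le n<p_i}\qquad\text{and}\qquad\big(H_i^{\,2n}\big)_{i,\ 0\le n<p_i},$$
respectively.
\begin{enumerate}
\item Always $\ell_s\ge c\,\ell_s^*$. If $M/m$ exceeds a constant depending on $d,\tau$, then for each $s$ there are real amplitudes of $F^o$, with moduli in $[m,M]$, for which $\ell_s\le C\ell_s^*$.
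\item If the amplitudes of $F^o$ are positive, then $\ell_s\asymp\ell_s^+$.
\end{enumerate}
\end{proposition}

We can now answer the question of \cite{BGY}. Fix $\gamma>0$ not exceeding the constant $c$ of Theorem \ref{thm:lower}, and define the \emph{threshold} of the node $x_j$ as $\epsilon_j(F)=\inf\{\epsilon:R_j(F,\epsilon)\ge\gamma H\}$.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem \ref{thm:upper}, put
$$\Theta=\min_{0\le s\le d-p}\max\{\ell_s,\,H^{2p-1+s}\}.$$
Then $\epsilon_j(F)\ge c\,\Theta$ for $j\in J$. Under the hypothesis of Theorem \ref{thm:lower}(1), $\epsilon_j(F)\asymp\Theta$. The constants also depend on $\gamma$.
\end{corollary}

\begin{proof}
Let $c\le1\le C$ be the constants of the two theorems. Suppose that $\epsilon\le c'\Theta$ with $Cc'<1$, and let $s=s(C\epsilon)$. Then $\ell_s<\Theta$, so $\Theta\le H^{2p-1+s}$. Theorem \ref{thm:upper} gives $R_j\le CH(c')^{1/d}$, which is less than $\gamma H$ for small $c'$.

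Conversely, let $s$ attain the minimum and let $\epsilon=\Theta/c$. Then $s(c\epsilon)\ge s$ and $\Phi_s(\epsilon)\ge H$. Theorem \ref{thm:lower}(1) gives $R_j\ge cH$.
\end{proof}

\begin{example}[An isolated node]\label{ex:isolated}
For $p=1$ the hypothesis on the phases always holds. Taking $H=\frac12$, we get $\epsilon_j(F)\asymp1$ whatever the rest of the signal is, and
$$c\,\epsilon^{1/(s(c\epsilon)+1)}\le R_j(F,\epsilon)\le C\epsilon^{1/(s(C\epsilon)+1)},\qquad0<\epsilon\le1.$$
Suppose, as in \cite{BGY}, that the rest consists of isolated nodes and one cluster of $p'$ nodes with super-resolution factor $\SRF$. Then $\ell_s^*=\SRF^{1-2p'+s}$ for $1\le s\le p'$. For large $M/m$, the worst-case error of $x_j$ therefore runs through
$$\frac\epsilon\Omega,\quad\frac{\epsilon^{1/2}}\Omega,\quad\dots,\quad\frac{\epsilon^{1/(p'+1)}}\Omega,$$
with jumps at noise levels of order $\SRF^{2-2p'},\SRF^{3-2p'},\dots,\SRF^{1-p'}$.
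\end{example}

\begin{example}[Two clusters]
Let $F$ consist of two clusters of the same width, of sizes $2\le p\le p'$. Alone, the smaller cluster would have threshold $H^{2p-1}$. Here $\ell_s^*=H^{2p'-1-s}$ and $\ell_s^+=H^{2p'-2s}$. By Corollary \ref{cor:threshold}, its nodes have threshold of order
$$H^{p+p'-1}\quad\text{in the worst case (for large }M/m),\qquad H^{\lfloor(4p+2p'-2)/3\rfloor}\quad\text{for every positive }F.$$
For $p'>p$ both are of smaller order than $H^{2p-1}$, regardless of the distance between the clusters.
\end{example}

\subsection{The minimax error}
Fix a set $J$ of $p\ge2$ consecutive indices. As in \cite{BGY}, let $U=U(p,d,h,\tau,\eta,T,m,M)$ consist of the signals in $\PP_d$ such that $m\le|a_k|\le M$ for all $k$ and, for $k\ne l$,
$$\tau h\le|x_k-x_l|\le h\quad\text{if }k,l\in J,\qquad\eta T\le|x_k-x_l|\le T\quad\text{otherwise}.$$

\begin{definition}
The minimax error of the $j$-th node is
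$$\mm^{\xv,j}(\epsilon)=\inf_{\mathfrak f}\ \sup_{F\in U}\ \sup_{|e|\le\epsilon}\big|x_j(F)-x_j\big(\mathfrak f(\FT(F)+e)\big)\big|,$$
where $\mathfrak f$ ranges over all maps from bounded functions on $[-\Omega,\Omega]$ to $U$. The minimax error $\mm^{\av,j}(\epsilon)$ of the $j$-th amplitude is defined in the same way.
\end{definition}

We use the standard two-point estimate of optimal recovery \cite{MR}:
\begin{equation}\label{eq:twopoint}
\tfrac12B\le\mm^{\xv,j}(\epsilon)\le B,\qquad B=\sup\{|x_j(F)-x_j(G)|:F,G\in U,\ \|F-G\|\le2\epsilon\},
\end{equation}
and likewise for the amplitudes. For the right inequality, return any element of $U$ that fits the data. For the left one, consider the data $\FT(F+G)/2$.

The rates involve one integer determined by the class.

\begin{definition}\label{def:q}
For $1\le n\le p-1$ let $\Lambda_n$ be the minimum of $\max_k|a_k|/\min_k|a_k|$ over all points $y_1,\dots,y_p\in[0,1]$ at mutual distances at least $\tau$, and all nonzero $a_1,\dots,a_p\in\CC$, such that
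$$\sum_{k=1}^pa_ky_k^l=0,\qquad0\le l<n.$$
The \emph{cancellation order} of $U$ is $q=\max\{n:\Lambda_n\le M/m\}$.
\end{definition}

For $\tau\le1/(p-1)$ the minima exist by compactness. Roots of unity give $\Lambda_1=1$. Equispaced points with alternating binomial amplitudes give $\Lambda_{p-1}<2^{p-1}$. Thus $1\le q\le p-1$, and $q=p-1$ whenever $M/m\ge2^{p-1}$.

\begin{theorem}\label{thm:minimax}
Fix $2\le p\le d$, $0<\tau<\frac1{2(p-1)}$ and $0<m<M$ with $M/m\ne\Lambda_q$. There are $c,C>0$ such that the following holds whenever $0<\eta<\frac1{2d}$, $\frac1{\eta T}\le\Omega\le\frac ch$ and $0<\epsilon\le c$. Put $H=\Omega h$.
\begin{enumerate}
\item For the non-cluster nodes, $j\notin J$:
$$\mm^{\xv,j}(\epsilon)\asymp\frac\epsilon\Omega,\qquad\mm^{\av,j}(\epsilon)\asymp\epsilon.$$
\item For the cluster nodes:
$$\max_{j\in J}\mm^{\av,j}(\epsilon)\asymp\min\{1,\epsilon H^{1-2p}\},$$
$$\max_{j\in J}\mm^{\xv,j}(\epsilon)\asymp
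\begin{cases}
\Omega^{-1}\epsilon H^{2-2p},&\epsilon\le H^{2p-1},\\
h,&H^{2p-1}\le\epsilon\le H^{2q+1},\\
\Omega^{-1}\big(\epsilon H^{-q}\big)^{1/(q+1)},&H^{2q+1}\le\epsilon\le cH^q,\\
T,&\epsilon\ge CH^q.
\end{cases}$$
In the last line we assume $d>p$. If $d=p$, the error there is infinite.
\end{enumerate}
All constants depend only on $d,p,\tau,m,M$.
\end{theorem}

\begin{remark}
The condition $M/m\ne\Lambda_q$ excludes at most $p-2$ ratios. It is used only for the lower bound in the third line, which we leave open for these ratios.
\end{remark}

\begin{remark}
Part (1) is compatible with Example \ref{ex:isolated}, because a signal with several nodes close to an isolated $x_j$ is ruled out by the prior $U$. Together the two results show that, when $\SRF^{2-2p}\ll\epsilon\ll1$, no exact algorithm attains the minimax rate at the non-cluster nodes. By Proposition \ref{prop:levels}(2), it already fails on positive signals.
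\end{remark}

\subsection{Arbitrary configurations}
Fix any nodes $x_1<\dots<x_d$ and any $m_1,\dots,m_d>0$. Let $\mathcal A$ be the set of signals with these nodes and with $|a_k|\ge m_k$ for all $k$. For $0<\rho\le1/\Omega$ and $A>0$ put
\begin{align*}
\epsilon^{\xv}_j(\rho)&=\inf\{\|F-G\|:\ F\in\mathcal A,\ G\in\PP_d,\ \dist(x_j,\supp G)\ge\rho\},\\
\epsilon^{\av}_j(\rho,A)&=\inf\{\|F-G\|:\ F\in\mathcal A,\ G\in\PP_d,\ |F-G|_{x_j,\rho}\ge A\}.
\end{align*}
These are the noise levels at which a localization error $\rho$, or a local error $A$, first becomes possible. Their inverse functions are the worst-case errors over $\mathcal A$.

\begin{definition}[Greedy procedure]\label{def:greedy}
Let finitely many points $z_l\in\CC$ carry weights $v_l\ge0$, and let $K\subset\R$ be closed and nonempty. One \emph{step} chooses a point $z_k$ of largest weight and a point $w\in K$ nearest to $z_k$, and then multiplies every weight $v_l$ by $[z_l,w]$. Ties are broken arbitrarily. The \emph{greedy value} $\Gamma$ is the largest weight after $d$ steps.
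\end{definition}

\begin{theorem}\label{thm:general}
For $1\le l\le d$ put $z_l=x_l$ and $v_l=m_l\prod_{k\ne l}[x_l,x_k]$. The following hold for every $j$, every $0<\rho\le1/\Omega$ and every $A>0$, with constants depending only on $d$.
\begin{enumerate}
\item $\epsilon_j^{\xv}(\rho)\asymp\Gamma$, where $\Gamma$ is the greedy value of $z_1,\dots,z_d$ with $K=\R\setminus(x_j-\rho,x_j+\rho)$.
\item $\epsilon_j^{\av}(\rho,A)\asymp\Gamma$, where $\Gamma$ is the greedy value of $z_0,z_1,\dots,z_d$ with $K=\R$ and
$$z_0=x_j+i\rho,\qquad v_0=\frac A{\Omega\rho}\prod_{k=1}^d[z_0,x_k].$$
\end{enumerate}
\end{theorem}

\section{Normalization and basic estimates}\label{sec:basic}

Multiplying all the nodes and lengths by $\Omega$ reduces each statement to the case $\Omega=1$. We assume this from now on, so that $h=H$. In this section the constants depend only on $d$.

\begin{lemma}\label{lem:interp}
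Let $\mu$ be supported on the real points $t_1,\dots,t_n$, where $n\le2d$ and repetitions are allowed. Then
\begin{enumerate}
\item[(a)] $|\mu(\{t_1\})|\prod_{k=2}^n[t_1,t_k]\le C\|\mu\|$;
\item[(b)] $|\mu|_{x,\rho}\prod_{k=1}^n[x+i\rho,t_k]\le C\rho\|\mu\|$ for all $x\in\R$ and $0<\rho\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Repetitions only decrease the left-hand sides, so we assume that the points are distinct. Call $\sum|b_k|$ the \emph{cost} of an exponential sum $g(t)=\sum b_ke^{-2\pi i\omega_kt}$. The cost is submultiplicative. If all $|\omega_k|\le1$, then $|\mu(g)|$ is at most $\|\mu\|$ times the cost. For real $y\ne x$ put
$$f_y(t)=\frac1{\sin\theta}\sin\Big(\theta\,\frac{t-y}{x-y}\Big),\qquad\theta=\frac\pi2\min\Big\{1,\frac{|x-y|}{2d}\Big\}.$$
Then $f_y(x)=1$ and $f_y(y)=0$. The frequencies of $f_y$ have modulus at most $1/(8d)$, and its cost is $1/\sin\theta\le2d/[x,y]$. Taking $x=t_1$ and $g=\prod_{k\ge2}f_{t_k}$ proves (a).

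For (b), call $t_k$ \emph{near} if $|t_k-x|\le\rho$, and \emph{far} otherwise. Let $r$ be the number of near points. If $r=0$ then $|\mu|_{x,\rho}=0$, so let $r\ge1$. Put $f=\prod_{\text{far}}f_{t_k}$. If $y$ is far and $|t-x|\le\rho/2$, then $(t-y)/(x-y)\in[\frac12,\frac32]$. Hence $f_y(t)\ge\frac12$ and $|f_y^{(l)}(t)|\le C\rho^{-l}$ for $l\le2d$. Let $\psi$ be as in the definition of $|\mu|_{x,\rho}$. The function $g(t)=\psi((t-x)/\rho)/f(t)$, extended by zero to $|t-x|>\rho/2$, is therefore smooth and satisfies $|g^{(l)}|\le C\rho^{-l}$ for $l\le2d$.

The function $u(t)=\sin\frac{t-x}{2d}$ is a diffeomorphism of $[x-1,x+1]$ onto its image, with bounds depending only on $d$. Let $P$ be the polynomial of degree less than $r$ with $P(u(t_k))=g(t_k)$ at the near points. By Newton's formula, applied to $g\circ u^{-1}$, its coefficients are $O(\rho^{1-r})$. The exponential sum $f\cdot P(u)$ agrees with $\psi((t-x)/\rho)$ at every $t_k$. Its frequencies lie in $[-1,1]$, and its cost is at most $C\rho^{1-r}/\prod_{\text{far}}[x,t_k]$. Finally, $[x+i\rho,t_k]$ is comparable to $\rho$ at the near points and to $[x,t_k]$ at the far ones.
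\end{proof}

Part (b) with $\rho=1$ and a partition of unity give
\begin{equation}\label{eq:smooth}
|\mu(g)|\le C\|g\|_{C^{2d}}\|\mu\|
\end{equation}
whenever $\mu$ has at most $2d$ atoms and $g$ is smooth and supported in an interval of length $4$.

\begin{lemma}[Localization]\label{lem:local}
Let $\mu$ have at most $2d$ atoms, and let $I_0$ be a compact interval of length at most $\frac12$. There is $r\in[\frac14,\frac12)$ such that $I=\{t:\dist(t,I_0)\le r\}$ satisfies
$$\|\mu|_I\|+\|\mu|_{\R\setminus I}\|\le C\|\mu\|.$$
\end{lemma}

\begin{proof}
Divide $(\frac14,\frac12)$ into $2d+1$ open intervals of equal length. One of them, say $(r,r')$, contains none of the distances from the atoms to $I_0$. Choose a smooth $\chi$ that equals $1$ on $I$, vanishes at distance at least $r'$ from $I_0$, and has $\|\chi\|_{C^{2d}}\le C$. Apply \eqref{eq:smooth} to $\chi(t)e^{-2\pi i\omega t}$ for $|\omega|\le1$. This bounds $\|\mu|_I\|$, and the triangle inequality bounds the other term.
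\end{proof}

We apply this lemma with $I_0$ the convex hull of a cluster. Then $I$ contains no other node of the signal, and the intervals obtained for different clusters are disjoint.

For a finite set $Z\subset\R$, the divided difference on $Z$ is the measure
$$\nu_Z=\sum_{t\in Z}\frac{\delta_t}{\prod_{t'\in Z\setminus\{t\}}(t-t')}.$$

\begin{lemma}\label{lem:dd}
Let $1\le|Z|\le2d$. Then
\begin{enumerate}
\item[(a)] $\|\nu_Z\|\le C$;
\item[(b)] $|\nu_Z|_{x,\rho}\ge c\rho\prod_{t\in Z}|x+i\rho-t|^{-1}$ for $x\in Z$ and $0<\rho\le1$, and a real test function achieves this bound.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=|Z|$. The Hermite--Genocchi formula \cite{dB} gives $|\nu_Z(g)|\le\sup|g^{(n-1)}|/(n-1)!$, which proves (a).

For (b), choose $r\in\{2^{-2}\rho,\dots,2^{-2d-2}\rho\}$ such that no point of $Z$ has $r<|t-x|<2r$. Let $Z_0=\{t\in Z:|t-x|\le r\}$ and $n_0=|Z_0|\ge1$. Fix a real smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put
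$$g(t)=\chi\Big(\frac{t-x}r\Big)\Big(\frac{t-x}\rho\Big)^{n_0-1}\prod_{y\in Z\setminus Z_0}\frac{t-y}{x-y}.$$
This function is supported in $|t-x|\le\rho/2$, and $|g^{(l)}|\le C\rho^{-l}$ for $l\le2d$. Since $\nu_{Z_0}((t-x)^{n_0-1})=1$, we have $\nu_Z(g)=\rho^{1-n_0}\prod_{y\in Z\setminus Z_0}(x-y)^{-1}$. The claim follows from $|x+i\rho-t|\ge\max\{\rho,|x-t|\}$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Overview of the proofs}
By Lemma \ref{lem:interp}(a), each node of $F$ imposes one inequality on the product of its distances to the nodes of a competitor $G$. The competitor has only $d$ nodes with which to satisfy all these inequalities. We count how many it needs away from a given cluster, and this bounds the number available near the cluster. For arbitrary configurations the count is replaced by an exchange argument.

\subsection{Proof of Theorem \ref{thm:upper}}
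Let $G\in E_\epsilon(F)$. Apply Lemma \ref{lem:local} to $F-G$ and the hull of the cluster. We obtain an interval $I$ with
$$\|F^c-G|_I\|\le C\epsilon,\qquad\|F^o-G|_{\R\setminus I}\|\le C\epsilon.$$
Put $s=s(C\epsilon)$. By the second inequality, $G$ has at least $d-p-s$ atoms outside $I$. So the set $W=I\cap\supp G$ has at most $p+s$ points. The first inequality and Lemma \ref{lem:interp}(a) give
\begin{equation}\label{eq:product}
H^{p-1}\prod_{w\in W}[x_l,w]\le C\epsilon,\qquad l\in J.
\end{equation}
Put $R=\min\{1,\dist(x_j,\supp G)\}$ and $\lambda=\epsilon H^{1-2p-s}$, so that
\begin{equation}\label{eq:Philambda}
\Phi_s(\epsilon)=\min\{1,\ H\lambda^{1/(s+1)},\ H\lambda^{1/(s+p)}\}.
\end{equation}
Inequality \eqref{eq:product} with $l=j$ gives $H^{p-1}R^{p+s}\le C\epsilon$, that is, $R\le CH\lambda^{1/(s+p)}$. It remains to show that $R\le CH\lambda^{1/(s+1)}$.

Suppose first that some $x_l$ with $l\in J\setminus\{j\}$ has no point of $W$ at distance less than $\tau H/2$. Then \eqref{eq:product} gives $\lambda\ge c$. Hence $\lambda^{1/(s+p)}\le C\lambda^{1/(s+1)}$, and the claim follows. Otherwise $p-1$ distinct points of $W$ lie that close to the other cluster nodes, and so at distance at least $\tau H/2$ from $x_j$. At most $s+1$ points of $W$ remain. Now \eqref{eq:product} with $l=j$ gives $H^{2p-2}R^{s+1}\le C\epsilon$, which is the claim.

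The test functions in $|F-G|_{x_j,H}$ are supported in $I$. Apply Lemma \ref{lem:interp}(b) to $F^c-G|_I$. There are at most $2p+s$ factors, each at least $H$, so $|F-G|_{x_j,H}\le C\epsilon H^{1-2p-s}$. Both bounds are nondecreasing in $s$, so the constants can be replaced by a common one. \qed

\subsection{Release levels: the estimates from below}\label{sub:levelsbelow}
We prove that $\ell_s\ge c\ell_s^*$ in Proposition \ref{prop:levels}, and that $\ell_s\ge c\ell_s^+$ for positive amplitudes.

Let $G$ have at most $d-p-s$ atoms, and put $\epsilon=\|F^o-G\|$. Let $F_i$ be the $i$-th cluster of $F^o$. Lemma \ref{lem:local} gives disjoint intervals $I_i$ with $\|F_i-G|_{I_i}\|\le C\epsilon$. Put $W_i=I_i\cap\supp G$ and $n_i=|W_i|$. Then $\sum_i(p_i-n_i)_+\ge s$.

If $n_i<p_i$, some node of $F_i$ is at distance at least $\tau H_i/2$ from $W_i$. Lemma \ref{lem:interp}(a) at this node gives $H_i^{p_i-1+n_i}\le C\epsilon$. Thus the $p_i-n_i$ entries $H_i^{p_i-1+n}$ with $n_i\le n<p_i$ are at most $C\epsilon$. Altogether at least $s$ entries of the first list are at most $C\epsilon$, so $\ell_s^*\le C\epsilon$.

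For positive amplitudes, apply \eqref{eq:smooth} to $F_i-G|_{I_i}$ and the polynomial $\prod_{w\in W_i}(t-w)^2$, multiplied by a cutoff equal to $1$ on $I_i$. The contribution of $G$ vanishes, and all the terms from $F_i$ are nonnegative. The same node now gives $H_i^{2n_i}\le C\epsilon$. As before, $\ell_s^+\le C\epsilon$. \qed

\subsection{The upper bounds in Theorem \ref{thm:minimax}}
By \eqref{eq:twopoint}, it suffices to compare $F,G\in U$ with $\|F-G\|\le2\epsilon$. Denote the nodes and amplitudes of $G$ by $w_k$ and $b_k$. We take $c$ small, and in particular $H\le\frac18$.

\smallskip
\emph{Step 1: the non-cluster nodes.} Each signal consists of $d-p+1$ \emph{groups}: the cluster and the single nodes. Different groups of one signal are at distance at least $\eta T\ge1$. Call a group of $F$ and a group of $G$ \emph{linked} if their distance is at most $\frac18$. Each group has at most one link, and the links preserve the order of the groups. Every single node is linked, since otherwise Lemma \ref{lem:interp}(a) would give $m\le C\epsilon$.

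Suppose that a single node of $F$ is linked to the cluster of $G$. The $d-p$ single nodes of $G$ must then be linked to all the other $d-p$ groups of $F$. So the links form an order-preserving bijection. This is impossible, because the two clusters occupy the same place in the order. The same argument applies with $F$ and $G$ exchanged. Hence single nodes are linked to single nodes, in order, and $|x_l-w_l|\le\frac18$ for $l\notin J$.

Lemma \ref{lem:local} with $I_0=\{x_l\}$ now gives $\|a_l\delta_{x_l}-b_l\delta_{w_l}\|\le C\epsilon$. Evaluation at frequency zero gives $|a_l-b_l|\le C\epsilon$, and Lemma \ref{lem:interp}(a) gives $|x_l-w_l|\le C\epsilon$. This proves the upper bounds in (1). If $d>p$, it also gives $|x_j-w_j|\le2T+\frac18\le3T$ for $j\in J$. Subtracting the single nodes, we obtain
\begin{equation}\label{eq:clusters}
\|F^c-G^c\|\le C\epsilon.
\end{equation}

\smallskip
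\emph{Step 2: small noise.} Let $\epsilon\le c'H^{2p-1}$ with $c'$ small. By \eqref{eq:clusters} and Lemma \ref{lem:interp}(a),
$$H^{p-1}\prod_{k\in J}[x_l,w_k]\le C\epsilon,\qquad l\in J.$$
So each $x_l$ has a node of $G^c$ within $\tau H/4$. These nodes are distinct and ordered, so the one near $x_l$ is $w_l$. The other factors in the product are at least $3\tau H/4$, and therefore $|x_l-w_l|\le C\epsilon H^{2-2p}$. Lemma \ref{lem:interp}(b), with $\rho=\tau H$ and $\psi$ equal to a nonzero constant on $[-\frac14,\frac14]$, gives $|a_l-b_l|\le C\epsilon H^{1-2p}$. For larger $\epsilon$ we use $|a_l-b_l|\le2M$.

\smallskip
\emph{Step 3: the position of the cluster.} Let $\epsilon\le cH^q$. After a translation and possibly an exchange of the signals, the leftmost nodes of $F^c$ and $G^c$ are $0$ and $L\ge0$. Put $y_k=x_k/H\in[0,1]$ for $k\in J$.

The moments of orders $0,\dots,q$ of an admissible cluster cannot all vanish. For $q<p-1$ this is the definition of $q$, and for $q=p-1$ it is the invertibility of the Vandermonde matrix. By compactness, there is a constant $c_0>0$, independent of $F$, such that
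\begin{equation}\label{eq:moment}
\Big|\sum_{k\in J}a_ky_k^l\Big|\ge c_0\quad\text{for some }0\le l\le q.
\end{equation}
If $L\ge\frac14$, apply \eqref{eq:smooth} to $F^c-G^c$ and $t^l\chi(t)$, where $\chi=1$ on $[0,\frac18]$ and $\supp\chi\subset[-\frac14,\frac14]$. This gives $c_0H^q\le C\epsilon$, which is false for small $c$. So $L<\frac14$.

Suppose that $L\ge H$. Let $P$ be the Hermite polynomial of degree at most $2q+1$ with $P(y)=y^l+O(y^{q+1})$ at $0$ and $P(y)=O((y-1)^{q+1})$ at $1$. Then
$$\int P(t/L)\,d(F^c-G^c)(t)=(H/L)^l\sum_{k\in J}a_ky_k^l+O\big((H/L)^{q+1}\big).$$
By \eqref{eq:smooth}, with a fixed cutoff, and \eqref{eq:clusters}, the left side is $O(\epsilon L^{-2q-1})$. By \eqref{eq:moment}, either $L\le CH$ or $(H/L)^q\le C\epsilon L^{-2q-1}$. In all cases
$$|x_j-w_j|\le L+H\le CH+C\big(\epsilon H^{-q}\big)^{1/(q+1)},\qquad j\in J.$$
The last term is $O(H)$ for $\epsilon\le H^{2q+1}$, and it dominates for larger $\epsilon$. With Steps 1 and 2, this proves all the upper bounds in (2). \qed

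\subsection{Arbitrary configurations}\label{sub:generalupper}
The greedy procedure solves a weighted Chebyshev problem up to a constant.

\begin{lemma}\label{lem:greedy}
In the setting of Definition \ref{def:greedy}, let $w_1,\dots,w_n\in K$ and put $B=\max_lv_l\prod_{i=1}^n[z_l,w_i]$. Then the largest weight after $n$ steps is at most $3^{n(n+1)/2}B$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $z_k$ and $w$ be chosen in the first step. Renumber so that $w_1$ is the nearest of the $w_i$ to $z_k$. It suffices to prove that
\begin{equation}\label{eq:exchange}
v_l[z_l,w]\prod_{i=2}^n[z_l,w_i]\le3^nB\quad\text{for all }l,
\end{equation}
since the induction hypothesis then applies to the new weights and to $w_2,\dots,w_n$.

We have $[z_k,w]\le[z_k,w_1]$, and hence $[z_l,w]\le[z_l,w_1]+2[z_k,w_1]$. If $[z_k,w_1]\le[z_l,w_1]$, then $[z_l,w]\le3[z_l,w_1]$, and \eqref{eq:exchange} follows. Otherwise $[z_l,w]\le3[z_k,w_1]$, and for $i\ge2$
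$$[z_l,w_i]\le[z_l,w_1]+[w_1,z_k]+[z_k,w_i]\le3[z_k,w_i].$$
Since $v_l\le v_k$, the left side of \eqref{eq:exchange} is at most $3^nv_k\prod_i[z_k,w_i]\le3^nB$.
\end{proof}

We deduce that both infima in Theorem \ref{thm:general} are at least $c\,\Gamma$. Let $F,G$ be as in the definition of either infimum. Choose $w_1,\dots,w_d\in K$ that include all the atoms of $G$. Lemma \ref{lem:interp}(a) gives
$$v_l\prod_{i=1}^d[z_l,w_i]\le C\|F-G\|,\qquad1\le l\le d.$$
In case (2), Lemma \ref{lem:interp}(b) gives the same inequality for $l=0$. By Lemma \ref{lem:greedy}, $\Gamma\le C\|F-G\|$. \qed

\section{Lower bounds}\label{sec:lower}

\subsection{Proof of Theorem \ref{thm:lower}}
The main step splits one node of a prescribed cluster into $s+1$ nodes. The other cluster nodes move slightly, so that the first $2p+s-1$ moments are preserved.

\begin{proposition}\label{prop:split}
Let $F^c$ be an $(H,\tau)$-cluster with real amplitudes of moduli in $[m,M]$. Let $j\in J$ and $0\le s\le d-p$. There is $\theta_0>0$ such that for every $0<\theta\le\theta_0$ some measure $G^c$ with $p+s$ atoms satisfies
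$$\|F^c-G^c\|\le C\theta^{s+1}H^{2p-1+s},\qquad\dist(x_j,\supp G^c)\ge\tfrac12\theta H,\qquad|F^c-G^c|_{x_j,H}\ge c\,\theta^{s+1}.$$
The constants $\theta_0,c,C$ depend only on $d,\tau,m,M$.
\end{proposition}

\begin{proof}
Put $y_k=(x_k-x_j)/H$ for $k\in J$, so that $y_j=0$, and let $Q(y)=\prod_{k\in J}(y-y_k)$. Let $P$ be the real polynomial of degree less than $p$ with $P(y_k)=1/(a_kQ'(y_k))$. Define
$$V(y)=\prod_{n=1}^{s+1}(y-n\theta),\qquad\beta=a_jQ'(0)^2V(0),\qquad W(y)=Q(y)\,\frac{V(y)-V(0)}y+\beta P(y).$$
Then $W$ is a real monic polynomial of degree $p+s$, and $|\beta|\asymp\theta^{s+1}$. Note that $\beta P(0)=Q'(0)V(0)$. Hence, as $\theta\to0$,
$$W(y)\to Q(y)y^s,\qquad\theta^{-s-1}W(\theta z)\to Q'(0)\prod_{n=1}^{s+1}(z-n).$$
Both limits are uniform on bounded sets, and uniform over the compact set of admissible $y_k$ and $a_k$. So for $\theta\le\theta_0$ the polynomial $W$ changes sign on each of the $p+s$ disjoint intervals
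$$\big(y_k-\tfrac\tau4,\,y_k+\tfrac\tau4\big),\quad k\in J\setminus\{j\},\qquad\big((n-\tfrac12)\theta,\,(n+\tfrac12)\theta\big),\quad1\le n\le s+1.$$
Its roots are therefore real and simple, lie in $[-2,2]$, and have modulus at least $\theta/2$. They differ from the $y_k$, because $W(y_k)=\beta P(y_k)\ne0$.

Let $Z$ be the set of the $2p+s$ roots of $QW$. The mass of $\beta\nu_Z$ at $y_k$ is $\beta/(Q'(y_k)W(y_k))=a_k$. Hence the image of $\beta\nu_Z$ under $y\mapsto x_j+Hy$ has the form $F^c-G^c$, where $G^c$ is supported on the images of the roots of $W$. This image equals $\beta H^{2p+s-1}\nu_{x_j+HZ}$. Lemma \ref{lem:dd}(a) gives the first inequality. Lemma \ref{lem:dd}(b) gives $|F^c-G^c|_{x_j,H}=|\beta\nu_Z|_{0,1}\ge c|\beta|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $s=s(c_1\epsilon)$ with $c_1$ small. There is $G^o$ with at most $d-p-s$ atoms and $\|F^o-G^o\|\le2c_1\epsilon$. Apply Lemma \ref{lem:local} to $F^o-G^o$ and the hull of the cluster, and delete the atoms of $G^o$ in the resulting interval. Since $F^o$ has no atoms there, we obtain $G^o$ with
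$$\|F^o-G^o\|\le\epsilon/2,\qquad\dist(x_j,\supp G^o)>\tfrac14.$$
If $G^c$ has at most $p+s$ atoms and $\|F^c-G^c\|\le\epsilon/2$, then $G^c+G^o\in E_\epsilon(F)$.

(1) Multiplying $F$ by a constant of modulus one, we may assume that $F^c$ is real. Put $\lambda=\epsilon H^{1-2p-s}$, and apply Proposition \ref{prop:split} with $\theta=c_2\min\{1,\lambda\}^{1/(s+1)}$. For small $c_2$ we get $\|F^c-G^c\|\le\epsilon/2$. The test functions at the scale $H$ vanish on the atoms of $F^o-G^o$. Therefore $R_j\ge\theta H/2$ and $D_j\ge c\,\theta^{s+1}$. By \eqref{eq:Philambda}, these are the required bounds.

(2) Put $\rho=c_3\Phi_s(\epsilon)$ with $c_3\le\frac14$ small. If $\rho\le H$, part (1) gives the claim for any real amplitudes. Otherwise let $x_+$ be the rightmost cluster node. Let $Z$ consist of the cluster nodes and the points $x_++n\rho$, $1\le n\le p+s$. The masses of $\nu_Z$ at the cluster nodes have moduli comparable to $H^{1-p}\rho^{-p-s}$, with constants depending only on $d,\tau$. For large $M/m$, a real multiple of $\nu_Z$ therefore has the form $F^c-G^c$, where the amplitudes of $F^c$ have moduli in $[m,M]$ and $G^c$ is supported on the added points. By Lemma \ref{lem:dd}(a) and \eqref{eq:Phi},
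$$\|F^c-G^c\|\le CH^{p-1}\rho^{p+s}\le Cc_3\epsilon\le\epsilon/2.$$
Hence $R_j\ge\rho$.
\end{proof}

\subsection{End of the proof of Proposition \ref{prop:levels}}
In view of Section \ref{sub:levelsbelow}, it remains to bound $\ell_s$ from above. In either list the entries decrease with $n$. So the $s$ smallest entries can be taken to be those with $n_i\le n<p_i$, for suitable $0\le n_i\le p_i$ with $\sum_i(p_i-n_i)=s$. We approximate each cluster $F_i$ by a measure $G_i$ with $n_i$ atoms, taking $G_i=F_i$ if $n_i=p_i$. Suppose that $n_i<p_i$.

For (1), add $n_i$ points to the right of the cluster at spacing $H_i$. The divided difference on the resulting $p_i+n_i$ points has masses of moduli comparable to $H_i^{1-p_i-n_i}$. As above, a multiple of it equals $F_i-G_i$ with admissible real amplitudes of $F_i$, and $\|F_i-G_i\|\le CH_i^{p_i-1+n_i}\le C\ell_s^*$.

For (2), let $G_i$ be the $n_i$-point Gauss quadrature of the positive measure $F_i$, with $G_i=0$ if $n_i=0$. It is nonnegative, is supported in the hull of the cluster, and has the same moments of orders less than $2n_i$. Taylor's formula gives $\|F_i-G_i\|\le CH_i^{2n_i}\le C\ell_s^+$.

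In both cases $\sum_iG_i$ has at most $d-p-s$ atoms, and summing over $i$ finishes the proof. \qed

\subsection{The lower bounds in Theorem \ref{thm:minimax}}
By \eqref{eq:twopoint}, it suffices to construct pairs $F,G\in U$ with $\|F-G\|\le\epsilon$. Reserve for the $d-p+1$ groups intervals of length $H$ whose left ends are $3T/(4d)$ apart. Since $T\ge1/\eta>2d$, we have $H\le\frac14<T/(8d)$. If one interval is moved to the right by at most $T/(8d)$, the distances between points of different intervals stay in $[T/(2d),T]$. So the constraints between groups hold in all the constructions below. In each of them, $F$ and $G$ differ in one group only.

\smallskip
\emph{The non-cluster nodes.} Give $x_j$ the amplitude $(m+M)/2$. Increasing this amplitude by $\epsilon$, or moving the node by $\epsilon/(2\pi M)$, changes the data by at most $\epsilon$. For small $\epsilon$ the signal stays in $U$. This proves (1).

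\smallskip
\emph{The cluster amplitudes and the first two regimes.} Let $y_1<\dots<y_p$ be equispaced with $y_1=\frac18$ and $y_p=\frac78$, and let $a_k=(m+M)/2$. Put $Q(y)=\prod_k(y-y_k)$. The map $(a,y)\mapsto(\sum_ka_ky_k^l)_{0\le l<2p}$ is a local diffeomorphism of $\R^{2p}$ at this point, since its Jacobian is a confluent Vandermonde matrix times an invertible diagonal matrix. So there is a smooth curve $(a(\theta),y(\theta))$, $0\le\theta\le\theta_0$, along which the moment of order $2p-1$ increases by $\theta$ and the lower moments stay fixed. Its derivative at $0$ satisfies
$$\sum_k\Big(\frac{\dot a_k}{y-y_k}+\frac{a_k\dot y_k}{(y-y_k)^2}\Big)=\frac1{Q(y)^2}.$$
Indeed, the left side is a polynomial divided by $Q^2$, and it equals $y^{-2p}+O(y^{-2p-1})$ at infinity. Consequently
$$\dot y_1=\frac1{a_1Q'(y_1)^2}\ne0,\qquad\dot a_1=-\frac2{Q'(y_1)^2}\sum_{k>1}\frac1{y_1-y_k}\ne0.$$
For small $\theta_0$ the clusters $F^c_\theta=\sum_ka_k(\theta)\delta_{Hy_k(\theta)}$ are admissible. The moment of order $l\ge2p-1$ of $F^c_\theta-F^c_0$ is at most $\theta(CH)^l$ in modulus. The Taylor series of the exponential therefore gives $\|F^c_\theta-F^c_0\|\le C\theta H^{2p-1}$. Take $\theta=c'\min\{1,\epsilon H^{1-2p}\}$ with $c'$ small. Then, for every $\epsilon>0$,
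\begin{equation}\label{eq:linear}
\max_{j\in J}\mm^{\av,j}(\epsilon)\ge c\min\{1,\epsilon H^{1-2p}\},\qquad\max_{j\in J}\mm^{\xv,j}(\epsilon)\ge c\min\{H,\epsilon H^{2-2p}\}.
\end{equation}

\smallskip
\emph{The third regime.} Since $M/m>\Lambda_q$, we can fix $y_k,a_k$ as in Definition \ref{def:q}, with $q$ vanishing moments and with the strict inequalities $m<|a_k|<M$. By \eqref{eq:moment}, $\beta=\sum_ka_ky_k^q\ne0$. Thus
$$r(y)=\sum_k\frac{a_k}{y-y_k}=\beta y^{-q-1}\big(1+O(1/y)\big),\qquad|y|\ge2.$$
Let $C_1H\le L\le\frac14$ with $C_1$ large, and put $\theta=H/L$. Consider the rational function
$$S(z)=\frac1{\beta H\theta^{q+1}}\;r\Big(\frac zH\Big)\,r\Big(\frac{z-L}H\Big).$$
It has simple poles at $Hy_k$ and $L+Hy_k$. The residues there are, respectively,
$$\frac{a_k\,r(y_k-1/\theta)}{\beta\theta^{q+1}}=(-1)^{q+1}a_k\big(1+O(\theta)\big),\qquad\frac{a_k\,r(y_k+1/\theta)}{\beta\theta^{q+1}}=a_k\big(1+O(\theta)\big).$$
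For large $C_1$ their moduli lie in $[m,M]$. Let $F^c$ have the nodes $Hy_k$, with the residues as amplitudes. Let $G^c$ have the nodes $L+Hy_k$, with the negatives of the residues as amplitudes. Then
$$\FT(F^c-G^c)(\omega)=\frac1{2\pi i}\oint_{|z|=1}e^{-2\pi i\omega z}S(z)\,dz.$$
On the contour, $|S|\le CH^{2q+1}\theta^{-q-1}=CH^qL^{q+1}$. Hence $\|F^c-G^c\|\le CH^qL^{q+1}$, while corresponding nodes are at distance $L$.

Now let $H^{2q+1}\le\epsilon\le H^q$, and put $L=c'(\epsilon H^{-q})^{1/(q+1)}$ with $c'$ small. If $L\ge C_1H$, the pair just constructed shows that the error is at least $L/2$. If $L<C_1H$, then \eqref{eq:linear} shows that it is at least $cH\ge cL/C_1$.

\smallskip
\emph{The fourth regime.} By Taylor's formula, an admissible cluster with $q$ vanishing moments has $\|F^c\|\le C_2H^q$. For $\epsilon\ge2C_2H^q$ it can be translated by $T/(8d)$ while the data change by at most $\epsilon$. If $d=p$, it can be translated by any distance. This completes the proof of Theorem \ref{thm:minimax}. \qed

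\subsection{End of the proof of Theorem \ref{thm:general}}
In view of Section \ref{sub:generalupper}, it remains to construct admissible $F,G$ with $\|F-G\|\le C\Gamma$. We have $\Gamma>0$, because $z_j\notin K$ in case (1) and $z_0\notin K$ in case (2). Let $w_1,\dots,w_d$ be the points chosen by the greedy procedure. Perturb them slightly within $K$, so that they are distinct, differ from all the $x_k$, and satisfy
$$v_l\prod_{i=1}^d[z_l,w_i]\le2\Gamma\quad\text{for all }l.$$
Let $Z=\{x_1,\dots,x_d,w_1,\dots,w_d\}$ and $Z_l=\{t\in Z:|t-x_l|\le1\}$. For $1\le l\le d$ the real measure
$$\mu_l=m_l\prod_{t\in Z_l\setminus\{x_l\}}(x_l-t)\cdot\nu_{Z_l}$$
has mass $m_l$ at $x_l$. By Lemma \ref{lem:dd}(a), $\|\mu_l\|\le Cv_l\prod_i[x_l,w_i]\le C\Gamma$. Define the functional $L_l(\mu)=\mu(\{x_l\})/m_l$.

In case (2) we need one more measure. By Lemma \ref{lem:dd}, there are a real test function $g$, admissible for $|\cdot|_{x_j,\rho}$, and a real multiple $\mu_0$ of $\nu_{Z_j}$ such that $\mu_0(g)=A$ and
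$$\|\mu_0\|\le\frac{CA}\rho\prod_{t\in Z_j}|z_0-t|\le Cv_0\prod_{i=1}^d[z_0,w_i]\le C\Gamma.$$
Here we used that $|z_0-t|\le\sqrt2\,[z_0,t]$ on $Z_j$, and that $[z_0,t]=1$ on $Z\setminus Z_j$. Define $L_0(\mu)=\mu(g)/A$.

We now have at most $d+1$ measures and functionals with $L_l(\mu_l)=1$. Let $\mu=\sum_l\xi_l\mu_l$, where the $\xi_l$ are independent and uniformly distributed on $[-d-2,d+2]$. When the other coefficients are fixed, the inequality $|L_l(\mu)|<1$ confines $\xi_l$ to an interval of length $2$. So it has probability at most $1/(d+2)$. Hence some choice of the coefficients gives $|L_l(\mu)|\ge1$ for all $l$.

Let $F$ be the restriction of this $\mu$ to $\{x_1,\dots,x_d\}$, and let $G=F-\mu$. Then $F\in\mathcal A$, the signal $G$ is supported on $\{w_1,\dots,w_d\}\subset K$, and $\|F-G\|\le C\Gamma$. In case (2) we also have $|F-G|_{x_j,\rho}\ge A$. \qed

\end{document}
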